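# A Few Giant Steps Learn Every Multi-Index Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a bounded number of gradient steps on the square loss, each on a fresh batch, is enough for a wide two-layer network to learn any Gaussian multi-index model. If the model has generative leap $k^\star$, then batch size and width $d^{\lceil k^\star/2\rceil+\varepsilon}$ suffice to recover the whole target subspace and reach vanishing excess risk. Up to the arbitrary $\varepsilon>0$, this matches the low-degree lower bound for every even $k^\star$. In particular, every polynomial target is learned from $O(d^{1+\varepsilon})$ samples, whatever its leap index $\ell$. By comparison, one giant step from the usual initialization needs $d^\ell$ samples, and correlational query bounds predict $d^{\ell/2}$.

The procedure does not depend on the link function. It uses a saturated initialization and a multiscale learning-rate schedule, and it projects out directions once they are found. The gain comes from width: the first step stores individual samples in individual neurons, and steps on the second layer then run a spectral method on them. We also prove that width is necessary. If width times number of steps is $d^{1-\beta}$ with $0<\beta\le1/2$, a polynomial target with $\ell\ge3$ requires $d^{1+\beta(\ell-2)-o(1)}$ samples under any learning rates.

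## 1. Introduction

Multi-index models are the standard test of whether gradient descent finds low-dimensional structure. The input is $z\sim\mathcal N(0,I_d)$, and the label depends on $z$ only through its projection on a fixed-dimensional subspace $V^\star$. Dandi, Krzakala, Loureiro, Pesce and Stephan (2024a) asked what a two-layer network learns about $V^\star$ in a few *giant* steps: steps on the square loss with a large learning rate and a large fresh batch. Their aim was to understand how the target, the batch size and the width interact.

They found that the Hermite expansion of the target decides the outcome. One step needs $d^\ell$ samples, where the leap index $\ell$ is the lowest positive degree in the expansion. Several steps with batches of size $O(d)$, at bounded width, learn only the directions of a staircase. The usual explanation of such limits is that the gradient of the square loss is affine in the labels. It is a correlational statistical query (CSQ), and CSQ lower bounds point to $d^{\ell/2}$ samples (Damian et al., 2022; Abbe et al., 2023).

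General polynomial-time algorithms do much better. Their sample complexity is $d^{\max(1,k^\star/2)}$, where $k^\star$ is the *generative leap*, and low-degree lower bounds indicate that this is optimal (Damian et al., 2024, 2025). The gap can be arbitrarily large, since every polynomial has $k^\star\le2$.

We show that a few giant steps close this gap when the network is wide, up to a factor $d^\varepsilon$ for even $k^\star$ and $d^{1/2+\varepsilon}$ for odd $k^\star$. No sample is used twice and the loss is never changed.

## 2. Summary of main results

### 2.1 What a few steps can learn

- One *round* of $O(1)$ gradient steps aligns almost all nonzero neurons with $V^\star$. It uses batch size and width $d^{\lceil k/2\rceil+\varepsilon}$, where $k$ is the generative exponent (Theorem 2).
- A bounded number of rounds recovers all of $V^\star$ and gives vanishing excess risk with $O(d^{\lceil k^\star/2\rceil+\varepsilon})$ samples. The only condition on the link is that the label has a second moment (Theorem 3).
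- For polynomial targets with $\ell\ge3$, learning from $d^{1+o(1)}$ samples in $d^{o(1)}$ steps requires width $d^{1-o(1)}$ (Theorem 5). For these targets, linear width is therefore the threshold.

| Method | Targets | Samples | Steps |
|---|---|---|---|
| One giant step (Dandi et al., 2024a) | first directions | $d^{\ell}$ | $1$ |
| Online SGD (Ben Arous et al., 2021) | single-index | $d^{\ell-1}$ | $d^{\ell-1}$ |
| Smoothed loss (Damian et al., 2023) | single-index | $d^{\ell/2}$ | $d^{\ell/2}$ |
| Reused batches (Lee et al., 2024) | single-index | $d^{k-1}$ | $d^{k-1}$ |
| Modified gradient oracle (Chen et al., 2026) | single-index | $d^{k/2}$ | $\log d$ |
| **Square loss, one pass (this paper)** | **all multi-index** | $d^{\lceil k^\star/2\rceil+\varepsilon}$ | $O(1)$ |

*Table 1. Gradient methods for Gaussian index models. Powers of $d$ omit logarithms, and exponents below one should be read as one.*

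### 2.2 The mechanism

A round of degree $j=\lceil k/2\rceil$ has three phases.

- **Storing.** At a saturated initialization, a neuron rarely has nonzero derivative on more than one sample of the batch. After one step, its weight is zero or a multiple of that sample, with length given by the residual.
- **Filtering.** The activation acts nonlinearly on this length. On spherical harmonics of degree $j$, the Hessian of the second layer is therefore a spectral estimator with transformed labels. It has a narrow bulk and finitely many outliers, whose eigenfunctions depend only on $V^\star$. Suitable learning rates cancel everything except the outliers.
- **Transferring.** The network now computes essentially a degree-$j$ Hermite polynomial on $V^\star$, so large that it dominates the residual. It acts as a teacher of leap index $j$, and one more giant step aligns the neurons.

The main difficulty is in the second phase. Lower harmonics have eigenvalues larger by powers of $d$, so each useful step amplifies their sampling noise polynomially. A recursive schedule controls this with a number of steps independent of $d$.

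**Other related works —** Reusing batches takes gradient descent beyond CSQ (Dandi et al., 2024b; Arnaboldi et al., 2024; Lee et al., 2024). Chen et al. (2026) reach $d^{k/2}$ for single-index models, including odd $k$, with gradients that are nonlinear in the label and averaged over perturbed weights. Closest to our setting, Tsiolis et al. (2025) keep the square loss and let each sample update the two layers in turn. This produces a term in $y^2$, which helps for certain single-index links. Abbe and Sandon (2020) and Abbe et al. (2021) simulate general algorithms by SGD on specially built networks. For the weights after one or two giant steps at linear width, see Ba et al. (2022), Moniri and Hassani (2026), and Dandi et al. (2024c), who observe that the bulk is anisotropic. Barzilai and Shamir (2026) bound the alignment of the row space of the weights under batch-one SGD. Our lower bound tracks a similar quantity.

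We borrow several ideas:

- Spectral methods with transformed labels are studied by Mondelli and Montanari (2019) and Chen and Meka (2020), and unfolding by Montanari and Richard (2014) and Joshi et al. (2025).
- Conditioning on the directions already found follows Chen and Meka (2020), Dandi et al. (2024a) and Damian et al. (2025).
- Attacks on federated learning use the fact that a neuron activated by one sample reveals it (Boenisch et al., 2023).
- Erasing the initialization by weight decay is from Damian et al. (2022).
- Fractal learning-rate schedules appear in Agarwal et al. (2021).

## 3. Statement of main theoretical results

### 3.1 Preliminaries

We use the clipped ReLU $\sigma(t)=\min(\max(t,0),1)$, with $\sigma'=\mathbf 1_{(0,1)}$. Let $\mathrm{he}_l$ be the orthonormal Hermite polynomials, and set
$$c_l(\rho)=\mathbb E_{t\sim\mathcal N(0,1)}[\sigma(\rho t)\,\mathrm{he}_l(t)].$$
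Let $D_l\asymp d^l$ be the dimension of the spherical harmonics of degree $l$ in $\mathbb R^d$. We write $P_U$ for the orthogonal projection on $U$.

### 3.2 Setting and assumptions

**Assumption 1 (Data model).** The input is $z\sim\mathcal N(0,I_d)$. The law of $y$ given $z$ depends only on $W^\star z$, where $W^\star\in\mathbb R^{r\times d}$ has orthonormal rows spanning $V^\star$. This conditional law, called the link, does not depend on $d$, and $\mathbb Ey^2<\infty$. We write $f^\star(z)=\mathbb E[y\mid z]$.

**Definition 1 (Damian et al., 2024, 2025).** For a subspace $U\subseteq V^\star$, let $k(U)$ be the least degree of a polynomial $H$ of $P_{V^\star\cap U^\perp}z$ for which $\mathbb E[H\mid y,P_Uz]$ is not constant. Set $k(U)=\infty$ if there is none. The *generative exponent* is $k=k(\{0\})$, and the *generative leap* is $k^\star=\max_{U\subsetneq V^\star}k(U)$.

When $V^\star$ is chosen minimal, $k^\star$ is finite. It is at most $2$ for polynomial targets (Chen and Meka, 2020; Damian et al., 2025).

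The network is
$$\hat f(z)=b+\sum_{i=1}^p a_i\,\sigma(\langle w_i,x\rangle),\qquad x=\sqrt d\,z/\|z\|.$$
Every step draws a fresh batch of size $n$ and uses the loss $L=\frac1{2n}\sum_\nu(y_\nu-\hat f(z_\nu))^2$. A second-layer step is $a\leftarrow a-\eta\nabla_aL$. A first-layer step has weight decay $1/\eta$, so that it reads $W\leftarrow-\eta\nabla_WL$.

**Assumption 2 (Training procedure: a round of degree $j$).** Fix $j\ge1$ and $0<\varepsilon\le1$. Put $n=p=\lceil d^{j+\varepsilon}\rceil$ and $N=\lceil6(j+2)/\varepsilon\rceil$.

1. *Storing.* Set $a_i=n^{-5}$. Draw $b\sim\mathcal N(0,1)$ and i.i.d. $w_i\sim\mathcal N(0,s^2I_d/d)$, with $s$ chosen so that
$$q:=\mathbb P(0<\langle w_i,x\rangle<1)=d^{-\varepsilon/2}/n.$$
Add independent $\mathcal N(0,1)$ noise to the labels of the first batch, and make a first-layer step with $\eta=n^6/\sqrt d$. Neurons that now have $w_i\ne0$ are called *active*, and they form the set $\mathcal A$.

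2. *Filtering.* Let $\kappa_l=D_l^{-1}\sum_ic_l(\|w_i\|)^2$. For $l\le j$, let $\mathsf S_l$ be a second-layer step with rate $1/\kappa_l$, and let $\mathsf S_\infty$ be one with rate $d/\kappa_j$. Define sequences of steps by
$$\mathsf C_0=\text{empty},\qquad \mathsf C_{l+1}=(\mathsf C_l\mathsf S_l\mathsf C_l)^N .$$
The schedule is $\big((\mathsf C_j\mathsf S_j\mathsf C_j)(\mathsf C_j\mathsf S_\infty\mathsf C_j)\big)^N$, and its length $T$ depends only on $j$ and $\varepsilon$. Redraw $a=n^{2T+1}g$ with $g\sim\mathcal N(0,I_p)$, and run the schedule. Let $\bar a=a_{\mathcal A}/(n^{2T+1}d^N)$ be the rescaled result. The round *fails* if $\|\bar a\|<1/\log d$.

3. *Transferring.* Otherwise, make a first-layer step with $\eta=1$. Output $w_I/\|w_I\|$ for a uniformly random $I\in\mathcal A$.

### 3.3 A single round

**Theorem 2.** *Let the generative exponent $k$ be finite, and run a round of degree $j=\lceil k/2\rceil$. With probability tending to one the round does not fail, and after its $T+2$ steps all but a vanishing fraction of the active neurons are nonzero and satisfy*
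$$\|w_i-P_{V^\star}w_i\|\le d^{-\varepsilon/6}\|w_i\|.$$

For a single-index model this is strong recovery of the hidden direction.

### 3.4 From feature learning to generalization

Further directions are found by repeating the round. Fix a maximal degree $j_0$, and suppose that orthonormal vectors $\hat u_1,\dots,\hat u_s$ have been found, with span $\hat U$. Initially $s=0$.

Draw $\beta\sim\mathcal N(0,I_s)$. Give the hidden layer the input $P_{\hat U^\perp}z$, of dimension $d-s$, and add the fixed linear term $\sum_t\beta_t\langle\hat u_t,z\rangle$ to the output. Run rounds of degrees $1,\dots,j_0$ in turn. The first one that does not fail gives $\hat u_{s+1}$. If all fail, stop.

Finally, draw $d$ neurons $w_i\sim\mathcal N(0,P_{\hat U})$ with biases $b_i\sim\mathcal N(0,1)$. Fit
$$\hat f(z)=d^{-1/2}\sum_ia_i\,\sigma(\langle w_i,z\rangle+b_i)$$
on $d$ fresh samples, by minimizing the mean squared error plus $d^{-1/2}\|a\|^2$.

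**Theorem 3.** *Suppose that $k^\star\le2j_0$. With probability tending to one, the procedure stops after exactly $r$ directions, makes $O_{r,j_0,\varepsilon}(1)$ gradient steps, uses $O(d^{j_0+\varepsilon})$ samples, and achieves*
$$\|P_{\hat U}-P_{V^\star}\|\le d^{-\varepsilon/6}.$$
*Moreover, $\mathbb E_z(\hat f(z)-f^\star(z))^2\to0$ in probability.*

**Examples —** The target $z_1z_2\cdots z_\ell$ has leap index $\ell$ and, for $\ell\ge2$, no staircase. It is learned with $j_0=1$. The target $z_1^2e^{-z_1^2}$ has $k^\star=4$ (Damian et al., 2024) and is learned from $O(d^{2+\varepsilon})$ samples.

### 3.5 The role of width

**Definition 4.** A *span method of width $p$* builds subspaces $E_0=\{0\}\subseteq E_1\subseteq\cdots$. At step $t$ it chooses, in any way based on the past, real functions $f,\phi_1,\dots,\phi_p$ of $(P_{E_t}z,\|z\|)$ and of independent auxiliary randomness. It then draws a fresh batch of prescribed size. The space $E_{t+1}$ is spanned by $E_t$, by $p$ independent standard Gaussian vectors, and by the vectors
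$$\sum_\nu(y_\nu-f(z_\nu))\,\phi_i(z_\nu)\,z_\nu,\qquad i\le p.$$

One-pass gradient descent on the square loss, for any network with $p$ isotropically initialized first-layer neurons, keeps those neurons in such spaces. This holds for all learning rates and weight decays, and it covers the redrawing and projections used above.

**Theorem 5.** *Let $y$ be a fixed polynomial of $W^\star z$ with leap index $\ell\ge3$, and let $0<\beta'<\beta\le1/2$. Consider $T$ steps of a span method with $pT\le d^{1-\beta}$ and at most $d^{1+\beta'(\ell-2)}$ samples in total. Then $\|W^\star P_{E_T}\|_F\to0$ in probability, and every function of $(P_{E_T}z,\|z\|)$ has risk at least $\operatorname{Var}(y)-o_{\mathbb P}(1)$.*

At $\beta=1/2$ the bound is the CSQ rate $d^{\ell/2}$. That rate is thus a true lower bound when $pT\le\sqrt d$. At width $d^{1+\varepsilon}$, Theorem 3 removes the dependence of the exponent on $\ell$.

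## Conclusion

The square loss, a single pass and a bounded number of steps do not by themselves confine a network to staircases or to the CSQ rate. A wide network can reach the generative leap under all three constraints.

Our procedure is designed for this purpose, and we do not claim that default hyperparameters behave in the same way. Three questions remain open: removing the factor $\sqrt d$ for odd $k^\star\ge3$, avoiding the projection between rounds, and finding the least sufficient width when $k^\star\ge3$.

## Appendix A. Analysis of a round

### A.1 Technical assumptions

Later rounds see a slightly perturbed model, so we allow for this from the start. Fix $j$, $\varepsilon$ and a sequence $\delta$ with $d^{-\varepsilon/5}\le\delta\le d^{-\varepsilon/6}$. Our choice of $N$ gives $\delta^{N-1}\le d^{-j-1}$.

The round receives i.i.d. copies of a pair $(z,y)$ with $z\sim\mathcal N(0,I_d)$. This pair is coupled to a reference pair $(z^\circ,y^\circ)$ that obeys Assumption 1, with $r\ge0$ and generative exponent $k\in[2j-1,\infty]$. We assume that, for all polynomials $H$ of degree at most $2j$,
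$$\|y-y^\circ\|_{L^2}\le C\delta,\qquad \|H(z)-H(z^\circ)\|_{L^2}\le C\delta\|H(z)\|_{L^2}.\tag{1}$$

We condition on $b$. Constants may depend on the link, $b$, $j$, $\varepsilon$ and the constant in (1). For operators, $O(\cdot)$ refers to the operator norm.

**Proposition 6.** *For all but countably many $b$, the following hold.*

1. *If $k>2j$, the round fails with probability tending to one.*
2. *If $k\le2j$, it succeeds with probability tending to one and outputs $W^{\star\top}v+O_{\mathbb P}(\delta)$. Here $v\in\mathbb R^r$ is a random unit vector whose law depends only on the reference link, $b$, $j$ and $\varepsilon$.*

Put $\xi=W^\star z^\circ$. Let $e$ be the added label noise, and put $\rho=y+e-b$ and $\rho^\circ=y^\circ+e-b$. Since $k\ge2j-1$,
$$\text{polynomials in }\xi\text{ of degree}\le2j-2\text{ are uncorrelated with bounded functions of }\rho^\circ.\tag{2}$$

### A.2 The limiting operators

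Each $c_l$ is 1-Lipschitz and bounded by one. Also $c_l(0)=0$ and $c_l(-\rho)=(-1)^lc_l(\rho)$. With $\varphi$ the Gaussian density, for $\rho>0$,
$$c_l(\rho)=\rho\int_0^{1/\rho}\int_t^\infty\mathrm{he}_l(u)\varphi(u)\,du\,dt.$$
On each half-line the $c_l$ are therefore linearly independent entire functions of $1/\rho$, so any nontrivial linear combination has countably many zeros. Given $\xi$, the variable $\rho^\circ$ has a density. Hence
$$\text{a nontrivial combination of the }c_l(\rho^\circ)\text{, with coefficients depending on }\xi\text{, is a.s. nonzero.}\tag{3}$$
In particular $\mu_l:=\mathbb E\,c_l(\rho^\circ)^2>0$.

Let $\mathcal W_l$ be the span of the Hermite polynomials of degree exactly $l$ in $\xi$. Define $A:\mathcal W_j\to\mathcal W_j$ and $B:\mathcal W_j\to\mathcal W_{j-1}$ by
$$\langle Q',AQ\rangle=\operatorname{Cov}\big(c_j^2(\rho^\circ),QQ'\big),\qquad \langle Q',BQ\rangle=\operatorname{Cov}\big((c_{j-1}c_j)(\rho^\circ),QQ'\big).$$
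Set
$$\Gamma=A-B^*B/\mu_{j-1},\qquad \Sigma=\mu_jI+\Gamma.$$
For $Q\in\mathcal W_j$, put $Q^\sharp=Q-BQ/\mu_{j-1}$ and
$$\Phi_Q(\rho,\xi)=c_j(\rho)Q(\xi)-c_{j-1}(\rho)(BQ)(\xi)/\mu_{j-1}.$$

**Lemma 7.** *The operator $\Sigma$ is positive definite. If $k>2j$, then $\Gamma=0$. If $k\le2j$, then $\Gamma\ne0$ for all but countably many $b$.*

*Proof.* By (2), $\langle Q,\Sigma Q\rangle=\mathbb E\,\Phi_Q(\rho^\circ,\xi)^2$, which is positive for $Q\ne0$ by (3). If $k>2j$, then $A=B=0$.

As functions of $b$, the entries of $A$ and $B$ and the number $\mu_{j-1}$ are Gaussian convolutions of bounded functions. So $\Gamma$ is real-analytic in $b$, and it suffices to show that $\Gamma\equiv0$ forces $k>2j$.

Suppose that $\Gamma\equiv0$. Then $\langle Q,AQ\rangle=\|BQ\|^2/\mu_{j-1}\ge0$ for all $b$. The function $c_j^2$ is even and has a limit at infinity. Hence, for every $Y$, the integral $\int_{-R}^R(c_j^2(Y-b)-c_j^2(b))\,db$ is bounded by $2|Y|$ and tends to zero as $R\to\infty$. Take $Y=y^\circ+e$, multiply by $Q^2-\mathbb EQ^2$ and take expectations. By dominated convergence,
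$$\int_{-R}^R\langle Q,AQ\rangle\,db\to0.$$
The integrand is continuous and nonnegative, so $A\equiv0$ and $B\equiv0$.

Let $\chi$ be $c_j^2$ or $c_{j-1}c_j$. It is Lipschitz and not constant. On each of $[1,\infty)$ and $(-\infty,-1]$, its derivative is an entire function of $1/\rho$ of size $O(|\rho|^{-2})$. Rotating these two half-lines into the complex plane shows that the Fourier transform of $\chi'\in L^1$ is analytic on $(0,\infty)$. Since $\chi'$ is real and nonzero, this transform is nonzero almost everywhere.

Take $Q\in\mathcal W_j$, and take $Q'$ in $\mathcal W_j$ or $\mathcal W_{j-1}$ according to the choice of $\chi$. Consider the finite signed measure $\nu(dy)=\mathbb E[QQ'-\mathbb EQQ';\,y^\circ\in dy]$. We have shown that $\int(\chi*\varphi)(y-b)\,\nu(dy)=0$ for all $b$. Differentiating and taking Fourier transforms gives $\nu=0$. The products $QQ'$, together with the polynomials of degree at most $2j-2$, span all polynomials of degree at most $2j$. Hence $k>2j$. ∎

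### A.3 The first step

Write $\omega=z/\|z\|$. Decompose $\mathcal H=L^2(\mathbb S^{d-1})=\bigoplus_l\mathcal H_l$ into spherical harmonics, with subscripts denoting components. Let $\Lambda$ act on $\mathcal H_l$ as $\lambda_l=\max(1,D_j/D_l)$. Define
$$\sigma_w(\omega)=\sigma(\sqrt d\langle w,\omega\rangle),\qquad \psi_w=\sqrt{D_j}\,\Lambda^{-1/2}\sigma_w.$$
Then $\|\psi_w\|^2\le D_j$ and $\|\psi_w-\psi_{w'}\|\le\sqrt{D_j}\|w-w'\|$. For $w=\rho\theta$ with $\rho\in\mathbb R$ and $\|\theta\|=1$, the Funk–Hecke formula gives
$$\langle\psi_w,h\rangle=\sum_l\min(1,D_j/D_l)^{1/2}\,c_{l,d}(\rho)\,h_l(\theta).\tag{4}$$
Here $c_{l,d}(\rho)$ are the coefficients of $\sigma(\rho\,\cdot)$ in the orthonormal polynomials of $\sqrt d\,\omega_1$, so $\sum_lc_{l,d}^2\le1$. For fixed $l$, the $l$-th such polynomial times the density of $\sqrt d\,\omega_1$ is within $O(1/d)$ of $\mathrm{he}_l\varphi$ in $L^1$. Hence $\sup_\rho|c_{l,d}-c_l|=O(1/d)$.

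The moments of $\sqrt d\,W^\star\omega$ differ from Gaussian moments by $O(1/d)$. Applying Gram–Schmidt to the monomials under both laws gives an isometry $J:\mathcal W_l\to\mathcal H_l$ for $l\le j$. The function $JQ$ is a polynomial in $\sqrt d\,W^\star\omega$ whose coefficients are within $O(\|Q\|/d)$ of those of $Q$. It lies in $\mathcal H_l$ because conditioning on $W^\star\omega$ does not raise the degree of a polynomial.

Put $m=pnq\asymp d^{j+\varepsilon/2}$. Using the weights after the first step, define $\Psi:\mathcal H\to\mathbb R^{\mathcal A}$ by $(\Psi h)_i=m^{-1/2}\langle\psi_{w_i},h\rangle$. Let
$$G=\Psi^*\Psi,\qquad \hat\mu_l=m^{-1}\sum_ic_l(\|w_i\|)^2.$$
On $\mathcal H_{\le j}$, define
$$G^\infty=\bigoplus_{l\le j}\mu_lI+J\begin{pmatrix}0&B\\B^*&A\end{pmatrix}J^*,$$
where the block matrix acts on $\mathcal W_{j-1}\oplus\mathcal W_j$.

**Lemma 8.** *With probability tending to one,*
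$$m/2\le|\mathcal A|\le2m,\quad \|G_{\le j,\le j}-G^\infty\|\le C\delta,\quad \|\Psi_{>j}\|\le\delta,\quad \max_{l\le j}|\hat\mu_l-\mu_l|\le C\delta.$$

*Proof.* We use the Hilbert space form of Rudelson's inequality (Rudelson, 1999; Oliveira, 2010). If $Y_1,\dots,Y_n$ are i.i.d. with $\|Y\|^2\le R$, then
$$\mathbb E\Big\|\frac1n\sum_iY_i^{\otimes2}-\mathbb EY^{\otimes2}\Big\|\le C\sqrt{\|\mathbb EY^{\otimes2}\|\frac{R\log n}n}+C\frac{R\log n}n.\tag{5}$$

*Which samples are stored.* Let $S_i$ be the set of samples on which neuron $i$ has nonzero derivative at initialization. Put $w_S=\sum_{\nu\in S}\rho_\nu\omega_\nu$. Initially $|\hat f-b|\le n^{-4}$, so the new weight $w_i$ equals $w_{S_i}$ with each $\rho_\nu$ changed by at most $n^{-4}$. Replacing $w_i$ by $w_{S_i}$ changes $\Psi$ by $O(n^{-2})$, and we make this replacement within the proof. Almost surely, $i$ is active exactly when $S_i\ne\emptyset$.

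Given the batch, the $S_i$ are i.i.d. with some law $\pi$. Fix an integer $t_0$ such that $D_j(2nq)^{t_0}\le(nq)^2$ for large $d$. With probability tending to one, all distinct $\omega_\nu$ have inner products at most $1/(2t_0)$ in absolute value. Any $t\le t_0$ preactivations of a neuron then have covariance at least $s^2I/2$. Their joint density is thus at most $(2q)^t$, which bounds the probability that they all lie in $(0,1)$. It follows that
$$q(1-4nq)\le\pi(\{\nu\})\le q,\qquad \pi(S)\le(2q)^{|S|}\ \text{ for }|S|\le t_0,\qquad \pi(|S|\ge t_0)\le(2nq)^{t_0}.\tag{6}$$
Together with $\pi(S\ne\emptyset)\le nq$, this gives $|\mathcal A|/m\to1$ in probability.

*A second moment bound.* Fix a set $S$ of size $t\le t_0$. The vector $w_S$ lies in the span of its samples, which is a uniformly random $t$-dimensional subspace. On the unit sphere of that subspace, $h_l$ belongs to a rotation-invariant function space of dimension $\binom{l+t-1}l$. The maximum of $h_l^2$ there is at most this dimension times its average, and the average has expectation $\|h_l\|^2$. By (4) and Cauchy–Schwarz,
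$$\mathbb E\langle\psi_{w_S},h\rangle^2\le\sum_l\min\Big(1,\frac{D_j}{D_l}\Big)\binom{l+t-1}l\|h_l\|^2\le C\|h_{\le j}\|^2+\frac Cd\|h_{>j}\|^2.\tag{7}$$
The last step uses $D_l\ge\binom{l+d-2}l$ and the fact that $\binom{l+t-1}l/\binom{l+d-2}l$ decreases in $l$.

*Concentration.* We have
$$\mathbb E[G\mid\text{batch}]=(nq)^{-1}\sum_S\pi(S)\,\psi_{w_S}^{\otimes2}.$$
Let $U_t$ be the average of $\psi_{w_S}^{\otimes2}$ over all sets of size $t$. It is an average of empirical means over $\lfloor n/t\rfloor$ disjoint sets, so $\mathbb E\|U_t\|\le C$ by (5) and (7). By (6), $\mathbb E[G\mid\text{batch}]=U_1+O_{\mathbb P}(nq)$.

Apply (5) to $U_1$, and then conditionally on the batch to the $p$ vectors $\psi_{w_{S_i}}/\sqrt{nq}$. This gives
$$G=\mathbb E\,\psi_{\rho\omega}^{\otimes2}+O_{\mathbb P}\big(d^{-\varepsilon/4}\sqrt{\log d}\big).\tag{8}$$
The same argument on $\mathcal H_{>j}$ gives $\|\Psi_{>j}\|^2=O_{\mathbb P}(1/d+nq+D_j\log n/m)=o_{\mathbb P}(\delta^2)$.

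*The expectation.* Take unit vectors $F\in\mathcal H_l$ and $F'\in\mathcal H_{l'}$ with $l,l'\le j$. The corresponding entry of $\mathbb E\psi_{\rho\omega}^{\otimes2}$ is $\mathbb E[(c_{l,d}c_{l',d})(\rho)F(\omega)F'(\omega)]$.

The homogeneous harmonic polynomial $\tilde F(z)=F(\omega)\|z\|^l/(\mathbb E\|z\|^{2l})^{1/2}$ lies in the $l$-th Gaussian chaos, and it is within $O(d^{-1/2})$ of $F$ in $L^2$. Hypercontractivity gives $\|\tilde F\tilde F'\|_{L^2}\le C$. By (1), the entry therefore equals
$$\mathbb E\big[(c_lc_{l'})(\rho^\circ)\,(\tilde F\tilde F')(z^\circ)\big]+O(\delta).$$
Let $Q=\mathbb E[\tilde F(z^\circ)\mid\xi]$, and define $Q'$ likewise. Testing against $\mathcal W_l$ shows that $Q=J^*F+O(d^{-1/2})$. Expanding in Hermite polynomials of the coordinates orthogonal to $V^\star$ shows that $\mathbb E[\tilde F\tilde F'\mid\xi]-QQ'$ has degree at most $l+l'-2$. By (2), the entry is
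$$\mu_l\langle F,F'\rangle+\operatorname{Cov}\big((c_lc_{l'})(\rho^\circ),QQ'\big)+O(\delta),$$
and the covariance vanishes unless $l+l'\ge2j-1$. This is the entry of $G^\infty$, up to $O(\delta)$.

Finally, $\hat\mu_l=\operatorname{tr}(G_{ll})/D_l+O(1/d)=\mu_l+O(\delta)$. ∎

For the weights $w_{S_i}$, the proofs of (7) and (8) used only $|\sigma|\le1$ and $\sigma(0)=0$. They apply equally to $\sigma'$. Thus, uniformly in $h\in\mathcal H$,
$$\frac1m\sum_{i\in\mathcal A}\langle\sigma'_{w_{S_i}},h\rangle^2\le O_{\mathbb P}(1)\,D_j^{-1}\|\Lambda^{1/2}h\|^2,\tag{9}$$
where $\sigma'_w(\omega)=\sigma'(\sqrt d\langle w,\omega\rangle)$.

### A.4 The Hessian of the second layer

In this subsection and the next, we condition on the first step and assume the event of Lemma 8. Inactive neurons output zero and play no further role. Let $\phi_\nu=(\sigma_{w_i}(\omega_\nu))_{i\in\mathcal A}$ be the features of a fresh batch, and set
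$$\hat K=\frac{D_j}{mn}\sum_\nu\phi_\nu\phi_\nu^\top,\qquad K=\mathbb E\hat K=\Psi\Lambda\Psi^*.$$
Since $\|\phi_\nu\|^2\le2m$, every fixed vector $a$ satisfies
$$\mathbb E\|(\hat K-K)a\|^2\le\frac{2D_j}n\,a^\top Ka\le\delta^2\,a^\top Ka.\tag{10}$$

**Lemma 9.** *There are spectral projections $P_0,\dots,P_j$ of $K$, summing to the identity, with*
$$\|(K-\lambda_l\mu_l)P_l\|\le C\delta\lambda_l\quad(l<j),\qquad \|KP_j\|\le C.$$
*There is also a linear map $X:\mathcal W_j\to\operatorname{ran}P_j$ for which the following hold up to $O(\delta)$:*
$$X^*X=\Sigma,\qquad KX=X\Sigma,\qquad XQ=\Psi JQ^\sharp,\qquad (K^2-\mu_jK)P_j=X\Gamma X^*.$$

*Proof.* Split $K=K_{<j}+K_{\ge j}$ by harmonic degree, so that $K_{\ge j}=\Psi_j\Psi_j^*+O(\delta^2)$ is bounded. The nonzero eigenvalues of $K_{<j}$ are those of $\Lambda^{1/2}G_{<j,<j}\Lambda^{1/2}$. This operator lies between $(1\pm C\delta)\bigoplus_{l<j}\lambda_l\mu_lI$. Since $\lambda_l\asymp d^{j-l}$, Weyl's inequality gives the projections.

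Let $\Pi$ be the projection on $\ker K_{<j}$. The Davis–Kahan theorem gives $\|P_j-\Pi\|\le C/d$. Put
$$\Theta=\Pi\Psi_j=\Psi_j-\Psi_{<j}G_{<j,<j}^{-1}G_{<j,j}.$$
Because $KP_j$ is bounded and $\Pi K_{<j}=0$,
$$KP_j=\Pi KP_j+O(1/d)=\Pi K_{\ge j}\Pi+O(1/d)=\Theta\Theta^*+O(\delta).$$
Lemma 8 gives $\Theta^*\Theta=\mu_jI+J\Gamma J^*+O(\delta)$ and $\Theta JQ=\Psi JQ^\sharp+O(\delta\|Q\|)$. All four identities follow with $X=P_j\Theta J$. ∎

### A.5 The multiscale schedule

A second-layer step is affine in $a$. We now let $\mathsf S_l$, $\mathsf S_\infty$ and $\mathsf C_l$ denote the linear parts, so that
$$\mathsf S_l=I-\hat K/(\lambda_l\hat\mu_l),\qquad \mathsf S_\infty=I-d\hat K/\hat\mu_j.$$
Every occurrence of $\hat K$ is an independent copy.

Put $\bar K=\sum_{l\le j}\lambda_lP_l$ and $P_{\ge l}=P_l+\dots+P_j$. We use two families of norms:
$$\|a\|_{l,+}=\|\max(I,\bar K/\lambda_l)\,a\|,\qquad \|a\|_{l,-}=\|\min(I,\bar K/\lambda_l)\,a\|.$$
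In Lemma 10 and its proof, the norm of a random vector means its root mean square. By conditioning, the bounds extend to random $a$ independent of the steps applied to it.

**Lemma 10.** *For $0\le l\le j$, every vector $a$ and all bounded scalars $\alpha,\tau$,*
$$\|\mathsf C_la-P_{\ge l}a\|_{l,+}\le C\delta\|a\|_{l,-},\tag{11}$$
$$\big\|\mathsf C_l(\alpha-\tau\hat K/\lambda_l)\mathsf C_la-(\alpha-\tau K/\lambda_l)P_{\ge l}a\big\|_{l,+}\le C\delta\|a\|_{l,-}.\tag{12}$$

*Proof.* For $l=0$, (11) is trivial. We argue by induction in two parts.

*From (11) to (12).* Let $a'=\mathsf C_la$. By (11), $\|\bar Ka'\|\le C\lambda_l\|a\|_{l,-}$. Since $K\preceq C\bar K^2$, (10) gives $\|(\hat K-K)a'\|\le C\delta\lambda_l\|a\|_{l,-}$. Using (11) again,
$$a'':=(\alpha-\tau\hat K/\lambda_l)a'=(\alpha-\tau K/\lambda_l)P_{\ge l}a+e',\qquad \|e'\|\le C\delta\|a\|_{l,-}.$$
In particular $\|a''\|_{l,-}\le C\|a\|_{l,-}$. Apply (11) to $a''$, and note that $\|P_{\ge l}e'\|_{l,+}\le\|e'\|$. This proves (12).

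*From (12) at level $l<j$ to (11) at level $l+1$.* Let $a_t$ be the result of applying $t$ copies of $\mathsf C_l\mathsf S_l\mathsf C_l$ to $a$. The matrix $I-K/(\lambda_l\hat\mu_l)$ is $O(\delta)$ on the range of $P_l$. So (12) gives
$$a_{t+1}=\big(I-K/(\lambda_l\hat\mu_l)\big)P_{\ge l+1}a_t+e_t,\qquad \|e_t\|_{l,+}\le C\delta\|a_t\|_{l,-}.\tag{13}$$
Write $\gamma=\lambda_{l+1}/\lambda_l\asymp1/d$ and $h=\|a\|_{l+1,-}$. We have
$$\|KP_{\ge l+1}a_t\|\le C\gamma\lambda_l\|a_t\|_{l+1,-},\qquad \|a_t\|_{l,-}\le\|a_t\|_{l+1,-}.$$
Thus $\|a_{t+1}-P_{\ge l+1}a_t\|\le C\delta\|a_t\|_{l+1,-}$. For $t\le N$ it follows that
$$\|a_t\|_{l+1,-}\le Ch,\qquad \|P_{\ge l+1}(a_t-a)\|\le C\delta h.$$

It remains to bound $u_t=\|(I-P_{\ge l+1})a_t\|_{l,+}$. Since $\|a_t\|_{l,-}\le u_t+C\gamma h$, (13) gives
$$u_1\le C\delta h,\qquad u_{t+1}\le C\delta(u_t+\gamma h).$$
Hence $u_N\le C(\delta^N+\delta\gamma)h\le C\delta\gamma h$. Finally, $\|(I-P_{\ge l+1})a_N\|_{l+1,+}=u_N/\gamma\le C\delta h$. ∎

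**Lemma 11.** *There is a standard Gaussian vector $g'\in\mathcal W_j$, independent of the first step, such that $Q=\mu_j^{-2N}\Gamma^N\Sigma^{N-1/2}g'$ satisfies*
$$\bar a=\Psi JQ^\sharp+O_{\mathbb P}(\delta),\qquad \|\bar a\|^2=\langle Q,\Sigma Q\rangle+O_{\mathbb P}(\delta),$$
$$\zeta:=\Lambda\Psi^*\bar a=J(\Sigma Q)^\sharp+O_{\mathbb P}(\delta).$$

*Proof.* Put
$$\mathsf R=d^{-1}(\mathsf C_j\mathsf S_j\mathsf C_j)(\mathsf C_j\mathsf S_\infty\mathsf C_j),\qquad M=\mu_j^{-2}X\Gamma X^*,\qquad \Delta=\mathsf R-M.$$
At level $j$, the two norms are $\|\bar Ka\|$ and $\|a\|$. Apply (12) with $\tau=1/\hat\mu_j$, once with $\alpha=1$ and once with $\alpha=1/d$. With Lemma 9, this gives
$$\mathbb E\|\bar K\Delta a\|^2\le C\delta^2\|a\|^2.$$
Each bracket in $\mathsf R$ is a palindrome of independent symmetric matrices, so it has the same law as its transpose. The same argument with the brackets exchanged gives $\mathbb E\|\Delta^\top a\|^2\le C\delta^2\|a\|^2$.

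Expand the product $\mathsf R_N\cdots\mathsf R_1$ of independent copies, writing $\mathsf R_t=M+\Delta_t$. The term with no factor $M$ satisfies
$$\mathbb E\|\bar K\Delta_N\cdots\Delta_1\|_F^2\le C|\mathcal A|\delta^{2N}\le C\delta^2.$$
Every other term, except $M^N$, has the form $Y_1MY_2$. Here $Y_1$ and $Y_2$ are independent, and together they contain at least one $\Delta_t$. The matrix $M$ is a bounded combination of boundedly many matrices $vv^\top$, with $v$ a unit vector in the range of $P_j$. For each of these,
$$\mathbb E\|\bar KY_1vv^\top Y_2\|_F^2=\mathbb E\|\bar KY_1v\|^2\,\mathbb E\|Y_2^\top v\|^2\le C\delta^2.$$
Therefore $\mathbb E\|\bar K(\mathsf R_N\cdots\mathsf R_1-M^N)\|_F^2\le C\delta^2$.

The constant term of each affine step is $o_{\mathbb P}(n^2)$, and its linear part has norm at most $CdD_j=o(n^2)$. These terms thus contribute $o_{\mathbb P}(n^{-1}d^{-N})$ to $\bar a$. This is negligible even after multiplication by $\|\bar K\|\le n$. As $g$ is independent of the batches,
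$$\bar K(\bar a-M^Ng_{\mathcal A})=O_{\mathbb P}(\delta).$$

Put $g'=(X^*X)^{-1/2}X^*g_{\mathcal A}$, which is standard Gaussian given the first step. Outside the event of Lemma 8, draw $g'$ independently. Since $X^*X=\Sigma+O(\delta)$ and $\bar KX=X$, we obtain $\bar K(\bar a-XQ)=O_{\mathbb P}(\delta)$. Lemma 9 now gives the first two claims, and also
$$\Psi\zeta=K\bar a=\Psi J(\Sigma Q)^\sharp+O_{\mathbb P}(\delta).$$
We have $\zeta_{>j}=\Psi_{>j}^*\bar a=O_{\mathbb P}(\delta)$. The Schur complement $\Sigma$ is positive definite, so $G^\infty\succeq cI$ and $\Psi_{\le j}$ is bounded below. This proves the third claim. ∎

### A.6 The last step, and proofs of Proposition 6 and Theorem 2

Take $b$ outside the exceptional set of Lemma 7. If $k>2j$, then $Q=0$, and the round fails with probability tending to one. If $k\le2j$, then $Q$ is a.s. nonzero and its law does not depend on $d$, so the round succeeds with probability tending to one. We compute its output in this second case.

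*The chosen neuron.* Given the first batch, $S_I$ has law $\pi$ conditioned on $S\ne\emptyset$. By (6), we can couple it so that $S_I=\{\nu\}$ with probability $1-o(1)$, where $\nu$ is uniform and independent of the batch. Let $\rho,\theta,\rho^\circ,\xi$ be the variables of that sample, with $\theta=\omega_\nu$. Then $(\rho^\circ,\xi)$ has the reference law and is independent of $g'$. By (1),
$$\rho=\rho^\circ+O_{\mathbb P}(\delta),\qquad \sqrt d\,W^\star\theta=\xi+O_{\mathbb P}(\delta),\qquad 1/\rho=O_{\mathbb P}(1).$$
A vector of norm $O_{\mathbb P}(\delta)$ in $\mathbb R^{\mathcal A}$ has a uniformly random coordinate of size $O_{\mathbb P}(\delta/\sqrt m)$. So Lemma 11 and (4) give
$$\sqrt m\,\bar a_I=\Phi_Q(\rho^\circ,\xi)+O_{\mathbb P}(\delta).\tag{14}$$

*Reduction to a population gradient.* Let $F=\Lambda^{-1/2}\zeta$, so that $\|F\|=O_{\mathbb P}(1)$. The function $\hat f-b$ equals $F$ times a factor larger than $n^3$. The new weight of neuron $I$ is therefore a positive multiple of $-\bar a_I\hat g$, where $\hat g$ is the mean over the last batch of
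$$\big(F(\omega)+\tau(b-y)\big)\,\sigma'_{w_I}(\omega)\,x,\qquad 0<\tau\le n^{-3}.$$
Let $F^0=\Lambda^{-1/2}J(\Sigma Q)^\sharp$. We claim that
$$\hat g=\mathbb E_\omega[F^0\sigma'_{\rho\theta}\,x]+O_{\mathbb P}\big(\delta\sqrt{d/D_j}\big).\tag{15}$$
Three of the errors are immediate:

- The labels contribute $O_{\mathbb P}(\sqrt d\,n^{-3})$.
- Sampling contributes $O_{\mathbb P}(\sqrt{d/n})$.
- The vectors $w_I$ and $\rho\theta$ are parallel and within $n^{-4}$ of each other. The corresponding indicators $\sigma'$ differ on a set of measure $O_{\mathbb P}(n^{-4})$, which contributes $O_{\mathbb P}(\sqrt d\,n^{-2})$.

It remains to replace $F$ by $F^0$. For $h\in\mathcal H_l$, the products $\omega_th$, $t\le d$, have components only in degrees $l\pm1$. They satisfy the standard identities
$$\sum_t\|\omega_th\|^2=\|h\|^2,\qquad \sum_t\|(\omega_th)_{l-1}\|^2=\frac l{2l+d-2}\|h\|^2.$$
Since $\lambda_{l+1}\le\lambda_l\le Cd\lambda_{l+1}$, and $\lambda_l=1$ for $l\ge j$, we get $\sum_t\|\Lambda^{1/2}(\omega_th)\|^2\le C\|\Lambda^{1/2}h\|^2$ for all $h\in\mathcal H$. Summing (9) over the coordinates gives
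$$\frac1m\sum_{i\in\mathcal A}\big\|\mathbb E_\omega[h\,\sigma'_{w_{S_i}}x]\big\|^2\le O_{\mathbb P}(1)\,\frac d{D_j}\|\Lambda^{1/2}h\|^2.$$
Take $h=F-F^0$, for which $\|\Lambda^{1/2}h\|=O_{\mathbb P}(\delta)$ by Lemma 11. Markov's inequality over $I$ proves (15).

*The main term.* Write $h=J(\Sigma Q)^\sharp$. The expectation in (15) is the gradient of $w\mapsto\langle F^0,\sigma_w\rangle=D_j^{-1/2}\langle\psi_w,h\rangle$ at $w=\rho\theta$. By (4), it equals
$$D_j^{-1/2}\sum_{l=j-1}^j\Big(c_{l,d}'(\rho)\,h_l(\theta)\,\theta+\frac{c_{l,d}(\rho)}\rho\,\nabla_{\mathbb S}h_l(\theta)\Big).$$
The radial terms inside the sum are $O_{\mathbb P}(1)$, because $|c_{l,d}'|\le1$. For $Q'\in\mathcal W_l$, the description of $J$ gives
$$d^{-1/2}\nabla_{\mathbb S}(JQ')(\theta)=W^{\star\top}\nabla Q'(\xi)+O_{\mathbb P}(\delta)\|Q'\|.$$
Hence
$$\sqrt{D_j/d}\;\hat g=(\rho^\circ)^{-1}W^{\star\top}\nabla_\xi\Phi_{\Sigma Q}(\rho^\circ,\xi)+O_{\mathbb P}(\delta).$$
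Combining this with (14), the new weight is a positive multiple of $W^{\star\top}\tilde v+O_{\mathbb P}(\delta)$, where
$$\tilde v=-(\rho^\circ)^{-1}\,\Phi_Q(\rho^\circ,\xi)\,\nabla_\xi\Phi_{\Sigma Q}(\rho^\circ,\xi).$$
The law of $\tilde v$ does not depend on $d$. Both $Q$ and $\Sigma Q$ are nonconstant polynomials, so $Q(\xi)\ne0$ and $\nabla(\Sigma Q)(\xi)\ne0$ almost surely. By (3), $\tilde v\ne0$ almost surely. Taking $v=\tilde v/\|\tilde v\|$ proves Proposition 6. ∎

For Theorem 2, take $(z^\circ,y^\circ)=(z,y)$ and $\delta=d^{-\varepsilon/5}$, and integrate over $b$. A uniformly random active neuron satisfies the conclusion with probability $1-o(1)$. By Markov's inequality, the fraction of exceptions tends to zero in probability. ∎

## Appendix B. Proof of Theorem 3

### B.1 Recovering the subspace

Let $\delta_s=d^{-\varepsilon/5}(\log d)^{s+1}$. We prove the following by induction on $s\le r$. There are random orthonormal vectors $v_1,\dots,v_s\in\mathbb R^r$, with a joint law independent of $d$, such that with probability tending to one the procedure finds $s$ directions and
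$$\|\hat u_t-u_t\|\le\delta_s\quad\text{for all }t\le s,\qquad u_t:=W^{\star\top}v_t.$$

Condition on the past and on this event. Let $U=\operatorname{span}(u_1,\dots,u_s)$. Composing plane rotations gives an orthogonal matrix $O$ with $O\hat u_t=u_t$ and $\|O-I\|\le C\delta_s$. A round is equivariant under isometries, and the fixed linear term can be moved into the label. So the next rounds are run on the data
$$\Big(P_{U^\perp}Oz,\;\;y-\sum_t\beta_t\langle\hat u_t,z\rangle\Big).$$
As reference, take $z^\circ=P_{U^\perp}z$ and $y^\circ=y-\sum_t\beta_t\langle u_t,z\rangle$. This is a multi-index model with index space $V^\star\cap U^\perp$. Its link is determined by the original link, $v_1,\dots,v_s$ and $\beta$. Condition (1) holds, because $O$ acts on the $l$-th Gaussian chaos as $O^{\otimes l}$, which is within $l\|O-I\|$ of the identity.

We claim that the reference model has generative exponent $k(U)$ for almost every $\beta$. It is at least $k(U)$, since $y^\circ$ is a function of $(y,P_Uz)$. Conversely, if $k(U)<\infty$, let $H$ be a centered polynomial attaining it. The function
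$$(\tau,\alpha)\mapsto\mathbb E\Big[H\exp\Big(i\tau y+i\sum_t\alpha_t\langle u_t,z\rangle\Big)\Big]$$
is continuous and not identically zero, so it is nonzero at a point with $\tau\ne0$. For that $\tau$ it is entire in $\alpha$, hence nonzero at $\alpha=-\tau\beta$ for almost every $\beta$. This gives $\mathbb E[He^{i\tau y^\circ}]\ne0$, and proves the claim.

Suppose that $s<r$, so $k(U)\le2j_0$. By Proposition 6, with probability tending to one the rounds of degree below $\lceil k(U)/2\rceil$ fail and the next one succeeds. Its output is within $O_{\mathbb P}(\delta_s)$ of a unit vector $W^{\star\top}v_{s+1}\in V^\star\cap U^\perp$. The conditional law of $v_{s+1}$ depends only on $v_1,\dots,v_s$. Outside the induction event, we draw $v_{s+1}$ from this same conditional law.

Proposition 6 applies to every sequence of data distributions obeying (1). Its conclusion is therefore uniform over the admissible $\hat u_t$. Bounded convergence over $(v_1,\dots,v_s)$, $\beta$ and the biases completes the induction.

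When $s=r$ we have $k(U)=\infty$, so all rounds fail with probability tending to one. At most $(r+1)j_0$ rounds have then been run, and $\|P_{\hat U}-P_{V^\star}\|\le C\delta_r\le d^{-\varepsilon/6}$.

### B.2 Learning the second layer

Let $\mathcal R(a)$ be the population risk. The feature vectors have norm at most one. We use the leave-one-out argument of Zhang (2003).

Consider ridge regression on $d+1$ samples, with unnormalized penalty $\sqrt d\,\|a\|^2$. By the Sherman–Morrison formula, each leave-one-out residual is at most $1+d^{-1/2}$ times the fitted residual in absolute value. Exchangeability and optimality then give, conditionally on the features,
$$\mathbb E\,\mathcal R(\hat a)\le(1+d^{-1/2})^2\inf_a\big(\mathcal R(a)+d^{-1/2}\|a\|^2\big).$$

Let $(v,b)$ be standard Gaussian in $\mathbb R^{r+1}$. The functions $\xi\mapsto\mathbb E[\alpha(v,b)\sigma(\langle v,\xi\rangle+b)]$, with $\alpha$ bounded, are dense in the Gaussian $L^2$ space on $\mathbb R^r$. Indeed, a function orthogonal to all of them is orthogonal to each neuron. It then integrates to zero on every half-space, and so vanishes.

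Choose such an $\alpha$ approximating $f^\star$ to any fixed accuracy. On the event of B.1, we can write $w_i=\hat W^\top\tilde v_i$, with $\tilde v_i$ standard Gaussian and $\|\hat W-W^\star\|\le C\delta_r$. Take $a_i=d^{-1/2}\alpha(\tilde v_i,b_i)$, which has bounded norm. The Monte Carlo error has mean square $O(1/d)$. Since $\sigma$ is Lipschitz, the error due to $\hat W$ has mean square $O(\delta_r^2)$. The expected excess risk on this event therefore tends to zero. ∎

## Appendix C. Proof of Theorem 5

Here $\lesssim$ hides powers of $\log d$, and all estimates hold with probability $1-d^{-\omega(1)}$. Fix $\beta''\in(\beta',\beta)$ and put $\vartheta=d^{-\beta''}$. Condition on the past and on the auxiliary randomness. Suppose that $E=E_t$ satisfies $\|W^\star P_E\|_F^2\le\vartheta$. We show that a step with batch size $n$ satisfies
$$\|W^\star P_{E_{t+1}}\|_F^2-\|W^\star P_E\|_F^2\lesssim(p+n\vartheta^{\ell-1})/d.\tag{16}$$
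Over all steps these increments sum to $o(\vartheta)$. The hypothesis thus persists by induction, which proves the first claim. Since $\dim E=o(d)$, the $p$ Gaussian vectors contribute $\lesssim p/d$. We only need to treat the gradients.

**Conditional moments.** Let $\mathcal G$ be generated by $(P_Ez,\|z\|)$. Conditioning on $\mathcal G$ amounts to averaging over a Haar orthogonal matrix $O$ that fixes $E$ pointwise. Let $H$ be a fixed polynomial of $W^\star z$ with no Hermite components of degree below $l$. Then
$$\|\mathbb E[H\mid\mathcal G]\|_{L^2}^2=\mathbb E[H(z)H(Oz)]\le\|H\|_{L^2}^2\,\mathbb E\|W^\star OW^{\star\top}\|^l\le C(\vartheta+d^{-1/2})^l\le C\vartheta^l.\tag{17}$$
Applied to $H=y-\mathbb Ey$ and $E=E_T$, this shows that the second claim of the theorem follows from the induction.

The function $\mathbb E[H\mid\mathcal G]$ is a polynomial of bounded degree in $z$. By hypercontractivity, it is $\lesssim\vartheta^{l/2}$ in absolute value at every sample. In particular, the first four conditional moments of $y$ are within $o(1)$ of the unconditional ones.

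Fix a row $u$ of $W^\star$, and put
$$X=\langle P_{E^\perp}u,z\rangle,\qquad e=(y-f)/\sqrt{1+f^2}.$$
By symmetry, $\mathbb E[X\mid\mathcal G]=0$. Write $X=\langle u,z\rangle-\langle P_Eu,z\rangle$, where the second term is $\mathcal G$-measurable. Apply (17) to $\langle u,z\rangle(y-\mathbb Ey)$ and to $y-\mathbb Ey$. At every sample we obtain
$$|\mathbb E[Xe\mid\mathcal G]|\le\kappa,\qquad \mathbb E[e^2\mid\mathcal G]\ge c,\qquad \mathbb E[X^4+e^4\mid\mathcal G]\le C,$$
with $\kappa^2\lesssim\vartheta^{\ell-1}$.

**The signal in the span.** Let $\mathcal T\subseteq\mathbb R^n$ be spanned by the $p$ vectors $(\phi_i(z_\nu))_\nu$, and let $\mathcal B=\{(e_\nu t_\nu)_\nu:t\in\mathcal T'\}$, where $\mathcal T'$ is $\mathcal T$ with coordinate $\nu$ multiplied by $\sqrt{1+f(z_\nu)^2}$. The gradients span the vectors $\sum_\nu h_\nu z_\nu$ with $h\in\mathcal B$. We have
$$\|P_{\mathcal B}X\|^2=\sup_{t\in\mathcal T'}\sum_\nu\big(2X_\nu e_\nu t_\nu-e_\nu^2t_\nu^2\big).$$
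Condition on $\mathcal G$ for all samples, which fixes $\mathcal T'$. Since $|e|\le1+|y|$, we may truncate $X$ and $e$ at a power of $\log d$. This changes the conditional moments by $d^{-\omega(1)}$. Choose a large constant $R$, and treat the summands in two groups.

- If $|t_\nu|\ge R$, bound the summand by $2X_\nu^2-R^2e_\nu^2/2$. This has conditional mean at most $-1$ and bounded variance.
- If $|t_\nu|<R$, round $t_\nu$ to a multiple of $1/n$, which changes the whole sum by $\lesssim1$. The summand then has conditional mean at most $C\kappa^2-ct_\nu^2/2$ and variance at most $Ct_\nu^2$.

These replacements are determined by the position of $t$ relative to $O(n^2)$ hyperplanes, in a space of dimension at most $p$. They therefore produce only $d^{O(p)}$ distinct sums. For each of them, the mean is at most $Cn\kappa^2-c'V$ and the variance is at most $CV$, where $V=\sum_\nu\min(t_\nu^2,1)$. Bernstein's inequality, with failure probability $e^{-p\log^2d}$, and a union bound give
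$$\|P_{\mathcal B}X\|^2\lesssim p+n\vartheta^{\ell-1}.\tag{18}$$

**The noise in the span.** Now condition on all $P_{E+V^\star}z_\nu$ and $\|z_\nu\|$, which fixes $\mathcal B$. The remaining components $\tilde z_\nu$ are independent and uniform on spheres of radius $(1+o(1))\sqrt d$, in dimension $(1-o(1))d$. For a fixed unit vector $h$, concentration on a product of spheres puts $\|\sum_\nu h_\nu\tilde z_\nu\|$ within $0.1\sqrt d$ of $\sqrt d$, except with probability $2e^{-cd}$. Since $\dim\mathcal B=o(d)$, a net argument gives
$$\Big\|\sum_\nu h_\nu\tilde z_\nu\Big\|\ge\tfrac12\sqrt d\,\|h\|\qquad\text{for all }h\in\mathcal B.$$
Adding the gradients to $E$ therefore raises $\|P_Eu\|^2$ by
$$\sup_{h\in\mathcal B\setminus\{0\}}\frac{\langle h,X\rangle^2}{\|\sum_\nu h_\nu P_{E^\perp}z_\nu\|^2}\le\frac4d\|P_{\mathcal B}X\|^2.$$
Using (18) and summing over the $r$ rows proves (16). ∎
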